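# Gated recurrent neural networks approximate attention with linearly many neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) with diagonal linear recurrence and multiplicative gating can implement linear self-attention. In dimension $d$, the construction of Zucchet et al. (2023) uses order $d^2$ neurons and $d^4$ parameters, whereas attention has $3d^2$ parameters. We show that this overhead disappears at any fixed accuracy. One sigmoid-gated layer with $O(\min\{d^2,d/\varepsilon^2\})$ neurons approximates any linear self-attention layer with error $\varepsilon$ per token, simultaneously on all bounded sequences of all lengths. No low-rank assumption is needed, and we prove a matching lower bound. With the bilinear gating of the original construction, $(d/\varepsilon)^{3/2+o(1)}$ neurons suffice, through a connection with fast matrix multiplication. For bilinear gating and zero error, we determine the minimal number of recurrent neurons for every attention layer.

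## 1 Introduction

Gated linear RNNs (Orvieto et al., 2023) and linear self-attention (Katharopoulos et al., 2020) both process sequences at constant memory cost. Zucchet et al. (2023) connected the two by writing any linear self-attention layer as a gated RNN. Their construction has $d^2+d$ recurrent neurons. They reduce this to $d(d+1)/2+d$ for invertible value matrices, and to $s(r+1)$ when the value and key-query matrices have ranks $r$ and $s$. At full rank the network has order $d^4$ parameters, or $d^3$ with a modified output gate. They regard this as a partly negative result and leave open how much compression is possible.

Several lines of work bear on that question. Pruning key channels shrinks the state of trained models (Nazari and Rusch, 2026), but lowering the rank cannot be accurate on all inputs. Random feature attention (Choromanski et al., 2021) has uniform guarantees, but stores a whole value vector for each of at least $d$ features. Outside neural networks, a sum of outer products can be maintained to relative accuracy $\varepsilon$ with $O(d/\varepsilon)$ numbers by repeated singular value decompositions (Ghashami et al., 2016; Mroueh et al., 2017), or with $O(d/\varepsilon^2)$ dense Gaussian measurements (Candès and Plan, 2011). Neither method yields a small gated RNN, whose recurrence is linear and whose neurons each receive a single product. One dense measurement already requires $d$ products.

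We show that gated RNNs nevertheless need far fewer than $d^2$ neurons. The table gives the counts for a full-rank layer at fixed accuracy.

| Network | Neurons | Parameters |
|---|---|---|
| Bilinear gating, exact (Zucchet et al., 2023) | $O(d^2)$ | $O(d^4)$ |
| Side gating, exact (Zucchet et al., 2023) | $O(d^2)$ | $O(d^3)$ |
| Bilinear gating (Theorem 1) | $d^{3/2+o(1)}$ | $d^{3+o(1)}$ |
| Sigmoid gating (Theorem 1) | $O(d)$ | $O(d^2)$ |

We then prove that the neuron count for sigmoid gating is optimal in both dimension and accuracy. Memory lower bounds based on communication complexity (Arora et al., 2024; Bhattamishra et al., 2024) count bits. Ours counts neurons and allows unlimited precision.

## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $C$ is an absolute constant that may change between occurrences.

### 2.1 Linear self-attention

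A causal linear self-attention layer with weights $W_V,W_K,W_Q$ maps inputs $x_t\in\mathbb R^d$ to
$$y_t=\sum_{t'\le t}Ax_{t'}x_{t'}^\top Bx_t,\qquad A=W_V,\quad B=W_K^\top W_Q .$$
We assume $A,B\neq0$ and normalize $\|A\|=\|B\|=1$, which only rescales the output. Let $r=\operatorname{rank}A$ and $s=\operatorname{rank}B$.

Singular value decompositions give $A=UV$ and $B=K^\top Q$, where $U\in\mathbb R^{d\times r}$, $V\in\mathbb R^{r\times d}$ and $K,Q\in\mathbb R^{s\times d}$ all have norm one. With values $v_t=Vx_t$, keys $k_t=Kx_t$ and queries $q_t=Qx_t$,
$$y_t=U\sum_{t'\le t}(k_{t'}\cdot q_t)\,v_{t'}.\tag{1}$$

### 2.2 Gated recurrent neural networks

We consider networks with $h_0=0$ and
$$h_t=\lambda\odot h_{t-1}+g^{\rm in}(x_t),\qquad \hat y_t=Dg^{\rm out}(h_t),$$
$$g^{\rm in}(x)=\rho(W^{\rm in}_{\rm m}\bar x)\odot W^{\rm in}_{\rm x}\bar x,\qquad g^{\rm out}(h)=\rho(W^{\rm out}_{\rm m}h)\odot W^{\rm out}_{\rm x}h .$$
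Here $\bar x=(x,1)$, $\lambda\in[0,1]^n$, and $\odot$ is the elementwise product. Time is indexed so that $h_t$ has seen $x_t$. There are $n$ recurrent neurons and $m$ output gating neurons. A network of *width* $w=\max\{n,m\}$ has $O(w^2+wd)$ parameters, zeros included.

We treat two choices of $\rho$. *Bilinear gating*, $\rho(u)=u$, is the class in which Zucchet et al. give their construction. *Sigmoid gating*, $\rho(u)=\sigma(u)=1/(1+e^{-u})$, is the gated linear unit (Dauphin et al., 2017), which their class linearizes.

### 2.3 Measuring accuracy

A network **$\varepsilon$-approximates** the layer if
$$\|\hat y_t-y_t\|\le\varepsilon t\quad\text{for all }t\ge1\text{ and all }x_1,\dots,x_t\text{ in the unit ball}.\tag{2}$$
The factor $t$ is the worst-case scale of the output. We always have $\|y_t\|\le t$. Conversely, let $u$ be a top right singular vector of $A$ and $w$ a top left singular vector of $B$, with $u\cdot w\ge0$. Presenting $t-1$ copies of $(u+w)/\|u+w\|$ and then a unit $x$ with $Bx=w$ gives $\|y_t\|\ge(t-3)/2$.

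One network must satisfy (2) on all sequences, including those that depend on its weights. Reducing the rank of the layer, by pruning or by random projection, cannot achieve this. For $A=B=I$, a constant sequence of unit vectors $x$ gives $y_t=tx$. A layer $(A',B')$ then has error at least $t$ whenever $B'x=0$ or $x$ is orthogonal to the range of $A'$.

## 3 Theoretical constructions

Let $\omega\ge2$ be the exponent of matrix multiplication. Thus, for each $\eta>0$, a bilinear algorithm multiplies $p\times p$ matrices with $O(p^{\omega+\eta})$ products. It is known that $\omega\le9/4$ over $\mathbb C$ (OpenAI, 2026; see Pass, 2026, for a constructive proof). The same holds over $\mathbb R$, since a complex product costs at most four real ones.

**Theorem 1.** *For $0<\varepsilon\le1$, every linear self-attention layer is $\varepsilon$-approximated by*

1. *a sigmoid-gated RNN of width at most $C\min\{rs,\ (r+s)/\varepsilon^2\}$;*
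2. *a bilinear-gated RNN of width at most $C_\eta\big((r+s)/\varepsilon\big)^{2\omega/3+\eta}$, for every $\eta>0$, where $C_\eta$ depends only on $\eta$.*

Part 1 replaces the product of the two ranks by their sum. In part 2, $2\omega/3\le3/2$, and the algorithm of Strassen (1969) already gives an exponent below $1.88$.

### 3.1 Key ideas

We keep the layout of Zucchet et al.: neurons with $\lambda=1$ accumulate the past, and neurons with $\lambda=0$ hold the query. We change what is accumulated. By (1), it suffices to find $a_i\in\mathbb R^r$, $b_i\in\mathbb R^s$ and a function $\psi$ computable by the gates such that
$$\Big\|\frac1N\sum_{i=1}^N\psi(b_i\cdot k)\,\psi(b_i\cdot q)\,a_ia_i^\top-(k\cdot q)I_r\Big\|\le\varepsilon\quad\text{whenever }\|k\|,\|q\|\le1.\tag{3}$$

The choice $\psi(u)=u$ gives the usual product features (Kar and Karnick, 2012), and it cannot compress. Indeed, taking $k=q=b_i/\|b_i\|$ in (3) gives $\|a_i\|^2\|b_i\|^2/N\le1+\varepsilon$. Summing traces over an orthonormal basis of vectors $k=q$ gives $\sum_i\|a_i\|^2\|b_i\|^2/N\ge(1-\varepsilon)rs$. Hence $N\ge rs(1-\varepsilon)/(1+\varepsilon)$. This is the known failure of restricted isometry for rank-one measurements (Cai and Zhang, 2015): an input aligned with one neuron excites it too strongly.

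Sigmoid gates remove the obstacle because they saturate. Bounded random features go back to Rahimi and Recht (2007). Closest to our use, Delogne and Jacques (2026) pass rank-one projections through bounded functions and approximate the resulting kernels uniformly. Here only keys and queries saturate. The value stays on the linear branch of both gates, so the network can read a sum of any length.

Bilinear gates cannot saturate, so we use a different mechanism. We map the value and the key to random $p\times p$ matrices with $p\approx d^{2/3}$ and accumulate their product. Each entry is a measurement of rank up to $p$, as in tensor-train projections (Rakhshan and Rabusseau, 2020). Computed separately, these entries would cost $p^3\approx d^2$ neurons. Together they form one matrix product, which costs only about $p^\omega$.

### 3.2 Saturating gates give linear width

For $f\in\{\tanh,\sin\}$ and $\delta>0$, define
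$$\psi(u)=\frac{8f(\delta u)-f(2\delta u)}{6\delta}.$$
This function is bounded, and its cubic Taylor term vanishes.

**Lemma 2.** *Let $0<\varepsilon\le1/2$, $\delta=\varepsilon^{1/4}$ and $N=\lceil(r+s)/\varepsilon^2\rceil$. There are vectors $a_i,b_i$ of norm at most $4\sqrt N$ for which (3) holds with $C\varepsilon$ in place of $\varepsilon$.*

Appendix A shows that independent Gaussian vectors work. To prove part 1 of Theorem 1, take $f=\tanh$. Since $\tanh u=2\sigma(2u)-2\sigma(0)$,
$$\psi(u)=\sum_{j=0}^2\gamma_j\,\sigma(2j\delta u),\qquad(\gamma_0,\gamma_1,\gamma_2)=\frac{(-7,8,-1)}{3\delta}.$$

**Input gating and recurrent neurons.** For $i\le N$ and $j\in\{0,1,2\}$, neuron $(i,j)$ has $\lambda=1$ and receives $\sigma(2j\delta\,b_i\cdot k_t)(a_i\cdot v_t)$. Another $s$ neurons have $\lambda=0$ and receive $\sigma(0)\,2q_t=q_t$. The query and the quantities
$$M_{i,t}=\sum_j\gamma_jh_{t,(i,j)}=\sum_{t'\le t}\psi(b_i\cdot k_{t'})(a_i\cdot v_{t'})$$
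are therefore linear functions of $h_t$.

**Output gating and readout.** Output neuron $(i,j)$ computes $\sigma(2j\delta\,b_i\cdot q_t)M_{i,t}$, and its column in $D$ is $\gamma_jUa_i/N$. Thus
$$\hat y_t=U\sum_{t'\le t}\Big(\frac1N\sum_i\psi(b_i\cdot k_{t'})\psi(b_i\cdot q_t)\,a_ia_i^\top\Big)v_{t'}.\tag{4}$$
By Lemma 2, each summand differs from the corresponding one in (1) by at most $C\varepsilon$. The width is $3N+s$.

For the bound $Crs$, take instead $N=rs$ and let $(a_i/\sqrt N,b_i)$ run through all pairs of standard basis vectors. The average in (3) becomes $\sum_{l\le s}\psi(k_l)\psi(q_l)I_r$, which tends uniformly to $(k\cdot q)I_r$ as $\delta\to0$. Rescaling $\varepsilon$ by a constant proves part 1. ∎

### 3.3 Fast matrix multiplication compresses bilinear gating

Write $\Delta=r+s$, and let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product.

**Lemma 3.** *Let $\Delta^{-1/2}\le\varepsilon\le1$ and $p=\lceil(\Delta/\varepsilon)^{2/3}\rceil$. There are linear maps $X:\mathbb R^r\to\mathbb R^{p\times p}$ and $Y:\mathbb R^s\to\mathbb R^{p\times p}$ such that $F(v,k)=p^{-3/2}X(v)Y(k)$ satisfies*
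$$\big|\langle F(v,k),F(z,q)\rangle-(v\cdot z)(k\cdot q)\big|\le C\varepsilon\,\|v\|\|z\|\|k\|\|q\|\quad\text{for all }v,z,k,q .$$

The proof is in Appendix A. We deduce part 2 of Theorem 1. If $\varepsilon<\Delta^{-1/2}$, the exact construction suffices, since its width is $s(r+1)\le\Delta^2\le(\Delta/\varepsilon)^{2\omega/3}$. Otherwise, compose $X$ and $Y$ with a bilinear algorithm that uses $R=O(p^{\omega+\eta})$ products. This gives vectors $a_i,b_i$ and matrices $F_i$ with
$$F(v,k)=\sum_{i=1}^R(a_i\cdot v)(b_i\cdot k)\,F_i .$$

**Input gating and recurrent neurons.** Neuron $i\le R$ has $\lambda=1$ and receives $(a_i\cdot v_t)(b_i\cdot k_t)$. Another $s$ neurons have $\lambda=0$ and receive $1\cdot q_t$.

**Output gating and readout.** Output neuron $l\le R$ computes $(b_l\cdot q_t)\sum_{i\le R}\langle F_i,F_l\rangle h_{t,i}$, a product of two linear functions of $h_t$. Its column in $D$ is $Ua_l$. Then $\hat y_t=U\tilde y_t$, where for every $z\in\mathbb R^r$
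$$z\cdot\tilde y_t=\sum_{t'\le t}\langle F(v_{t'},k_{t'}),F(z,q_t)\rangle .$$
Applying Lemma 3 and maximizing over unit $z$ gives $\|\hat y_t-y_t\|\le C\varepsilon t$. The width is $R+s$, and rescaling $\varepsilon$ proves part 2. ∎

### 3.4 Implications for other classes of RNNs

The first construction transfers to other architectures. The proof is in Appendix B.

**Corollary 4.** *Let $0<\varepsilon\le1$ and $N=\lceil(r+s)/\varepsilon^2\rceil$.*

1. *A stack of $O(\log N)$ bilinear-gated layers, with widths and intermediate dimensions $O(N)$, $\varepsilon$-approximates the attention layer.*
2. *For every $T$, one LSTM layer with a linear readout satisfies (2) for all $t\le T$. So do three stacked GRU layers with a linear readout. In both cases the width is $O(N)$, independently of $T$.*

At fixed accuracy, stacking the original bilinear layers thus costs $O(d^2\log d)$ parameters. The obstruction that Zucchet et al. describe for GRUs does not apply to approximation over a finite horizon.

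## 4 On the number of neurons that are necessary

### 4.1 The sigmoid construction is optimal

Let $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$ be the singular values of $A$ and $B$.

**Theorem 5.** *Suppose that an RNN with either gating, $n$ recurrent neurons and any number of output neurons $\varepsilon$-approximates the layer, with $\varepsilon>0$. If $r'\le r$, $s'\le s$ and $\kappa:=32\varepsilon/(\alpha_{r'}\beta_{s'})\le1/2$, then*
$$n\ge\tfrac1{36}\min\{r's',\ r'/\kappa^2\}.$$

Consider any layer with $\alpha_{\lceil d/2\rceil}\beta_{\lceil d/2\rceil}\ge\mu>0$, for example one with orthogonal weights. For $0<\varepsilon\le\mu/64$, Theorems 1 and 5 show that the least number of recurrent neurons under sigmoid gating is
$$\Theta\big(\min\{d^2,\ d/\varepsilon^2\}\big),$$
with constants depending only on $\mu$. The quadratic cost therefore sets in at accuracy of order $d^{-1/2}$.

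The proof, in Appendix C, first shows that the network must read its memory linearly. On long sequences, a sigmoid gate that depends on the accumulated state saturates and stops responding to the query. A rank estimate then bounds $n$.

### 4.2 The exact count at zero error

Let $c$ be the dimension of the intersection of the row space of $A$ with the column space of $B$.

**Theorem 6.** *The least number of recurrent neurons in a bilinear-gated RNN that implements the layer exactly is*
$$rs-\frac{c(c-1)}2+s .$$

The proof is in Appendix C. For invertible $A$ and $B$, it confirms that the count $d(d+1)/2+d$ of Zucchet et al. is minimal. It improves their count $s(r+1)$ whenever $c\ge2$. The upper bound applies their symmetry argument to the shared subspace.

## 5 Discussion

At any fixed accuracy, a sigmoid-gated RNN needs only a constant factor more parameters than the attention layer it imitates. The saturation that is linearized away in the original construction is what makes this possible.

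Our results have three limits. First, error is measured against the worst-case output scale. On isotropic random inputs the output is much smaller than $t$, so (2) does not imply a small relative loss there. Second, for a single bilinear layer at fixed accuracy, a gap remains between $d$ and $d^{3/2+o(1)}$, and the upper bound inherits the large constants of fast matrix multiplication. Third, we make no claim that gradient descent finds these networks.

## A Additional details about the constructions

We use four standard facts. See Vershynin (2018) for F1 and F3, Davidson and Szarek (2001) for F2, and Boucheron et al. (2013, Theorem 2.10) for F4.

- **F1.** The unit ball and sphere of $\mathbb R^l$ have $\gamma$-nets of size at most $(1+2/\gamma)^l$. For symmetric $M$, we have $\|M\|\le2\max|z^\top Mz|$, the maximum being over any $1/4$-net of the sphere.
- **F2.** A standard Gaussian $l\times l'$ matrix has norm at most $\sqrt l+\sqrt{l'}+\sqrt{2u}$, except with probability $e^{-u}$.
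- **F3 (Hanson–Wright).** For a standard Gaussian vector $g$ and a square matrix $M$, we have $|g^\top Mg-\operatorname{Tr}M|\le C(\|M\|_F\sqrt u+\|M\|u)$, except with probability $2e^{-u}$.
- **F4 (Bernstein).** Suppose $\mathbb E|S|^l\le l!\,\nu^2\beta^{l-2}$ for all integers $l\ge2$. The mean of $N$ independent copies of $S$ is within $2\nu\sqrt{u/N}+\beta u/N$ of $\mathbb ES$, except with probability $2e^{-u}$.

### A.1 Proof of Lemma 2

Draw all $a_i,b_i$ as independent standard Gaussian vectors. Recall that $\Delta=r+s\ge2$ and $\Delta/N\le\varepsilon^2$. By F2, except with probability $2e^{-2N}$, the two matrices with rows $a_i$ and $b_i$ have norm at most $4\sqrt N$. This gives the stated bound on the vectors, and also
$$\frac1N\sum_i|b_i\cdot k|\le4\|k\|\quad\text{for all }k.\tag{5}$$

**Bias.** The function $\psi$ vanishes at zero, is $2$-Lipschitz, and is bounded by $L=2\varepsilon^{-1/4}$. Since $f$ is odd, $f'(0)=1$ and $f^{(5)}$ is bounded, Taylor's theorem gives $|\psi(u)-u|\le C\delta^4|u|^5=C\varepsilon|u|^5$ for all $u$.

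Let $\Theta$ be the set of pairs $\theta=(k,q)$ of points in the unit ball, with distance $|\theta-\theta'|=\max\{\|k-k'\|,\|q-q'\|\}$. Put $w_\theta(b)=\psi(b\cdot k)\psi(b\cdot q)$. Since $\mathbb E(b\cdot k)(b\cdot q)=k\cdot q$, Cauchy–Schwarz and Gaussian moment bounds give
$$|\mathbb Ew_\theta-k\cdot q|\le C\varepsilon,\qquad\mathbb E(w_\theta-w_{\theta'})^2\le C|\theta-\theta'|^2.\tag{6}$$

Take a $1/4$-net of the unit sphere of $\mathbb R^r$ with at most $9^r$ points. For $z$ in this net, set
$$\chi_i=(a_i\cdot z)^2,\qquad Z_z(\theta)=\frac1N\sum_i\chi_iw_\theta(b_i)-\mathbb Ew_\theta .$$
By F1 and (6), it suffices to prove $|Z_z(\theta)|\le C\varepsilon$ for all such $z$ and all $\theta\in\Theta$.

**Chaining.** Let $J=\lceil2\log_2(1/\varepsilon)\rceil$ and $\Theta_0=\{0\}$. For $1\le j\le J$, let $\Theta_j$ be a $2^{-j}$-net of $\Theta$ of size at most $e^{4js}$. Write $\pi_j\theta$ for a nearest point of $\Theta_j$ to $\theta$.

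Fix $\theta\in\Theta_j$ and $\theta'\in\Theta_{j-1}$ at distance at most $3\cdot2^{-j}$. The variable $\chi_i$ is independent of $b_i$ and satisfies $\mathbb E\chi_i^l\le2^ll!$. Hence $S=\chi_i\,(w_\theta(b_i)-w_{\theta'}(b_i))$ satisfies
$$\mathbb E|S|^l\le l!\;C4^{-j}\,(4L^2)^{l-2}\qquad(l\ge2).$$
By F4 with $u=20j\Delta$,
$$|Z_z(\theta)-Z_z(\theta')|\le C\big(2^{-j}\sqrt j\,\varepsilon+jL^2\varepsilon^2\big),$$
except with probability $2e^{-20j\Delta}$. There are at most $e^{8j\Delta}$ triples $(z,\theta,\theta')$ at level $j$, so all these bounds hold except with probability $\sum_{j\ge1}2e^{-12j\Delta}$. Since $Z_z(0)=0$, summing over levels gives, for every $\theta\in\Theta$,
$$|Z_z(\pi_J\theta)|\le C(\varepsilon+J^2\varepsilon^{3/2})\le C\varepsilon .$$

**Remainder.** Let $\vartheta=8\ln(1/\varepsilon)$. Then
$$\mathbb Ee^{(\chi_i-\vartheta)_+/4}\le1+e^{-\vartheta/4}\,\mathbb Ee^{\chi_i/4}=1+\sqrt2\,\varepsilon^2 .$$
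By Markov's inequality, $\frac1N\sum_i(\chi_i-\vartheta)_+\le40\varepsilon^2$ for all $z$ in the net, except with probability $9^re^{-8\Delta}$.

Now let $\theta'=(k',q')=\pi_J\theta$, so that $|\theta-\theta'|\le\varepsilon^2$. The difference $|w_\theta(b)-w_{\theta'}(b)|$ is at most $2L^2$, and also at most $2L(|b\cdot(k-k')|+|b\cdot(q-q')|)$. Using $\chi_i\le\vartheta+(\chi_i-\vartheta)_+$ with (5) and (6),
$$|Z_z(\theta)-Z_z(\theta')|\le16\vartheta L\varepsilon^2+80L^2\varepsilon^2+C\varepsilon^2\le C\varepsilon .$$
The failure probabilities sum to less than $1/2$, so suitable vectors exist. ∎

### A.2 Proof of Lemma 3

The assumptions give $\Delta^{2/3}\le p\le\Delta$. Let $X(v)=\sum_iv_iX_i$ and $Y(k)=\sum_jk_jY_j$, where the $X_i$ and $Y_j$ are independent standard Gaussian $p\times p$ matrices. Fix unit vectors $v,z,k,q$, and set $u=20\Delta$ and $\Gamma=Y(k)Y(q)^\top$.

**Keys and queries.** The trace of $\Gamma$ is a Gaussian quadratic form with matrix $kq^\top\otimes I_{p^2}$. By F3 and $\Delta\le p^2$,
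$$|\operatorname{Tr}\Gamma-p^2\,k\cdot q|\le Cp\sqrt\Delta .$$
The same estimate with $q=k$ gives $\|Y(k)\|_F\le Cp$. By F2 and $p\le\Delta$, both $\|Y(k)\|$ and $\|Y(q)\|$ are at most $C\sqrt\Delta$. These bounds hold together except with probability $6e^{-u}$, and they imply
$$\|\Gamma\|\le C\Delta,\qquad\|\Gamma\|_F\le Cp\sqrt\Delta .$$

**Values.** Condition on such a $Y$. Then
$$p^3\langle F(v,k),F(z,q)\rangle=\operatorname{Tr}\big(X(v)\,\Gamma\,X(z)^\top\big)$$
is a quadratic form in the entries of the $X_i$, with matrix $vz^\top\otimes I_p\otimes\Gamma$. This matrix has trace $p(v\cdot z)\operatorname{Tr}\Gamma$, Frobenius norm $\sqrt p\,\|\Gamma\|_F$ and operator norm $\|\Gamma\|$. By F3, except with a further probability $2e^{-u}$,
$$\big|\langle F(v,k),F(z,q)\rangle-(v\cdot z)(k\cdot q)\big|\le C\Big(\frac{\sqrt\Delta}p+\frac\Delta{p^{3/2}}+\frac{\Delta^2}{p^3}\Big)\le C\varepsilon .$$
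The last step uses $\sqrt\Delta/p\le\Delta/p^{3/2}\le\varepsilon\le1$.

**All inputs.** Take $1/8$-nets of the four spheres. They give at most $17^{2\Delta}$ quadruples, and $8\cdot17^{2\Delta}e^{-20\Delta}<1$. So some $X,Y$ satisfy the bound on all of them. The error is linear in each of its four arguments. Its supremum $E$ over unit vectors therefore satisfies $E\le C\varepsilon+4E/8$, which gives $E\le2C\varepsilon$. ∎

## B Other gated architectures

We prove Corollary 4. In each case it suffices to reproduce (4) with additional error $O(\varepsilon)t$, and then to rescale $\varepsilon$.

### B.1 Stacked bilinear layers

Use Lemma 2 with $f=\sin$. A bilinear layer with $\lambda=0$ can copy signals by multiplying them by the constant $1$, which one recurrent neuron passes to the output gating. It can also square a complex number with two products, since $(a+\mathrm ib)^2=(a-b)(a+b)+2\mathrm iab$.

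Equation (4) requires the sines of $4N$ angles $\theta$, each linear in the current input and bounded by $8\sqrt N$. With $\ell$ layers we carry $v_t$ forward and compute, for every angle,
$$(1+\mathrm i\theta2^{-\ell})^{2^\ell}=e^{\mathrm i\theta}+O(N2^{-\ell}),$$
where the estimate holds once $2^\ell\ge64N$. Replacing the sines by the imaginary parts changes each matrix in (4) by $O(N^2\delta^{-2}2^{-\ell})$. This is at most $\varepsilon$ for some $\ell=O(\log N)$.

A final layer accumulates $\psi(b_i\cdot k_t)(a_i\cdot v_t)$, holds $\psi(b_i\cdot q_t)$ in neurons with $\lambda=0$, and multiplies the two in its output gating.

### B.2 LSTM

Set all recurrent weight matrices to zero. A cell then computes $c_t=f_tc_{t-1}+g_t\tilde c_t$ and outputs $o_t\tanh c_t$. For $i\le N$ and $j,j'\in\{0,1,2\}$, take a cell with
$$f_t=1-\mu,\quad g_t=\sigma(2j\delta\,b_i\cdot k_t),\quad\tilde c_t=\tanh(\mu\,a_i\cdot v_t),\quad o_t=\sigma(2j'\delta\,b_i\cdot q_t),$$
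and readout column $\gamma_j\gamma_{j'}Ua_i/(\mu N)$. As $\mu\to0$, the output converges to (4), uniformly over inputs in the unit ball and $t\le T$.

### B.3 GRU

With zero recurrent matrices and a constant update gate $\zeta$, a unit computes $h_t=(1-\zeta)h_{t-1}+\zeta\tanh u_t$, where $u_t$ is affine in the layer's input. For $t\le T$, we have $h_t\to\tanh u_t$ as $\zeta\to1$, and $h_t/\zeta\to\sum_{t'\le t}\tanh u_{t'}$ as $\zeta\to0$. Moreover, as $\mu\to0$, uniformly on compact sets,
$$\frac{\tanh(\mu a)}\mu\to a,\qquad\sum_{j,j'=\pm1}\frac{jj'\tanh(1+j\mu a+j'\mu b)}{4\mu^2\tanh''(1)}\to ab .$$
So at most four units approximate a copy, a product, or a running sum of products. The linear combinations are absorbed in the next weight matrix.

The first layer computes $v_t$ and the features $\psi(b_i\cdot k_t)$ and $\psi(b_i\cdot q_t)$. The second computes $M_{i,t}$ and copies the query features. The third multiplies them. Each target map is continuous and is approximated uniformly on compact sets, so the composition approximates (4) to any accuracy for $t\le T$. ∎

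## C Lower bounds

### C.1 The memory is read linearly

**Lemma 7.** *Suppose that an RNN with either gating and $n$ recurrent neurons $\varepsilon$-approximates the layer. For any finite subset $\mathcal X$ of the unit ball, there are vectors $\phi(\xi)\in\mathbb R^n$ and matrices $G(x)\in\mathbb R^{d\times n}$ such that*
$$\|G(x)\phi(\xi)-A\xi\xi^\top Bx\|\le8\varepsilon\qquad(\xi\in\mathcal X,\ \|x\|\le1).$$

**Bilinear gating.** Put $\phi(x)=g^{\rm in}(x)-g^{\rm in}(0)$. The map $\mathcal O=Dg^{\rm out}$ is homogeneous quadratic, so $\mathcal B(h,h')=\mathcal O(h+h')-\mathcal O(h)-\mathcal O(h')$ is bilinear. On sequences of length two,
$$\hat y_2(\xi,x)-\hat y_2(\xi,0)-\hat y_2(0,x)+\hat y_2(0,0)=\mathcal B\big(\lambda\odot\phi(\xi),\phi(x)\big).\tag{7}$$
The same combination of attention outputs equals $A\xi\xi^\top Bx$. Each of the four terms has error at most $2\varepsilon$. We can therefore take $G(x)h=\mathcal B(\lambda\odot h,\phi(x))$.

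**Sigmoid gating.** Write $\mathcal X=\{\xi_1,\dots,\xi_\ell\}$ and $\xi_0=0$. Let $\phi(\xi)$ equal $g^{\rm in}(\xi)$ on the coordinates with $\lambda=1$, and zero on the others. For $\nu\in\mathbb R^{\ell+1}$, let $H(\nu)=\sum_{j=0}^\ell\nu_j\phi(\xi_j)$.

Suppose that $\nu$ has positive integer entries. Present $\tau\nu_j$ copies of each $\xi_j$, with the zeros last, and then one token $x$. During the block of zeros, each coordinate with $\lambda<1$ approaches its fixed point from a bounded starting value. As $\tau\to\infty$, the final state is thus
$$\tau H(\nu)+h^*(x)+o(1),$$
where $h^*(x)$ does not depend on $\nu$.

Let $w_l$ and $w'_l$ be the $l$-th rows of $W^{\rm out}_{\rm m}$ and $W^{\rm out}_{\rm x}$, and let $D_l$ be the $l$-th column of $D$. Let $\mathcal I$ be the set of $l$ for which the linear form $\nu\mapsto w_l\cdot H(\nu)$ vanishes identically. Assume that $w_l\cdot H(\nu)\ne0$ for every $l\notin\mathcal I$, which excludes finitely many hyperplanes.

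Each gate outside $\mathcal I$ then tends to $0$ or $1$, independently of $x$. Hence the difference between the final outputs for last tokens $x$ and $0$, divided by $\tau$, tends to $G(x)H(\nu)$, where
$$G(x)h=\sum_{l\in\mathcal I}\big[\sigma(w_l\cdot h^*(x))-\sigma(w_l\cdot h^*(0))\big]\,(w'_l\cdot h)\,D_l .$$
Comparing with the same limit for attention, (2) gives
$$\Big\|G(x)H(\nu)-\sum_j\nu_jA\xi_j\xi_j^\top Bx\Big\|\le2\varepsilon\sum_j\nu_j .$$
By homogeneity this holds for all positive rational $\nu$ off the hyperplanes. By continuity it holds for all $\nu\ge0$. Taking $\nu$ to be a standard basis vector proves the lemma. ∎

### C.2 Proof of Theorem 5

Choose orthonormal families of singular vectors with $A^\top z_i=\alpha_iu_i$ for $i\le r'$, and $Bp_j=\beta_jw_j$ for $j\le s'$. Apply Lemma 7 to the points $\xi^\pm_{ij}=(u_i\pm w_j)/2$, and set $\phi_{ij}=2\phi(\xi_{ij}^+)-2\phi(\xi_{ij}^-)$. Then
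$$\|G(x)\phi_{ij}-A(u_iw_j^\top+w_ju_i^\top)Bx\|\le32\varepsilon\qquad(\|x\|\le1).\tag{8}$$

Define a square matrix of size $r's'$ by
$$M_{(i',j'),(i,j)}=\frac{z_{i'}^\top G(p_{j'})\,\phi_{ij}}{\alpha_{i'}\beta_{j'}} .$$
It factors through $\mathbb R^n$, so its rank is at most $n$. By (8) and the orthonormality of the $z_{i'}$, we can write $M=I+P+E$ with
$$P_{(i',j'),(i,j)}=(u_{i'}\cdot w_j)(u_i\cdot w_{j'}),\qquad\sum_{i'}E_{(i',j'),(i,j)}^2\le\kappa^2\quad\text{for all }i,j,j'.$$

The diagonal of $P$ is nonnegative and $\kappa\le1/2$, so $\operatorname{Tr}M\ge r's'/2$. Moreover,
$$\|P\|_F=\sum_{i,j}(u_i\cdot w_j)^2\le\min\{r',s'\}\le\sqrt{r's'},\qquad\|E\|_F\le\kappa\sqrt{s'}\sqrt{r's'} .$$
We conclude with the classical inequality $\operatorname{rank}M\ge(\operatorname{Tr}M)^2/\|M\|_F^2$, used in this way by Alon (2009). It follows from Cauchy–Schwarz applied to the singular values, and gives
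$$n\ge\frac{r's'}{4(2+\kappa\sqrt{s'})^2}\ge\frac1{36}\min\{r's',\ r'/\kappa^2\}.\qquad∎$$

### C.3 Proof of Theorem 6

Let $\mathcal U$ be the row space of $A$ and $\mathcal W$ the column space of $B$. Let $\mathcal Q$ be the span of the quadratic forms $\xi\mapsto(u\cdot\xi)(w\cdot\xi)$ with $u\in\mathcal U$ and $w\in\mathcal W$.

Extend a basis of $\mathcal U\cap\mathcal W$ to a basis of $\mathcal U$ and to a basis of $\mathcal W$. The resulting $r+s-c$ linear forms are independent, so distinct monomials in them are independent. Among the $rs$ products of one form from each basis, exactly $c(c-1)/2$ monomials occur twice. Hence $\mathcal Q$ has a basis consisting of $rs-c(c-1)/2$ products of linear forms.

**Upper bound.** Accumulate each basis product in a neuron with $\lambda=1$, and hold $q_t$ in $s$ neurons with $\lambda=0$. Every entry of $\sum_{t'\le t}v_{t'}k_{t'}^\top$ is then a linear function of the state. The output gating multiplies each entry by the matching coordinate of $q_t$, and the readout forms (1).

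**Lower bound.** For an exact implementation, (7) gives
$$\mathcal B\big(\lambda\odot\phi(\xi),\phi(x)\big)=A\xi\,\xi^\top Bx .$$
Let $\mathcal F$ be the span of the $n$ coordinate functions of $\phi$. Fixing $x$ and an output coordinate, in all possible ways, shows that $\mathcal Q\subseteq\mathcal F$. Fixing $\xi$ with $A\xi\ne0$ shows that $x\mapsto\xi^\top Bx$ belongs to $\mathcal F$. Such vectors $\xi$ span $\mathbb R^d$, so $\mathcal F$ contains an $s$-dimensional space of linear forms. This space meets $\mathcal Q$ only in zero. Therefore $n\ge\dim\mathcal F\ge rs-c(c-1)/2+s$. ∎
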